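# Exact Coverage by Planned Event Timing: Tight Small-Gain Event Bounds for Constant-Speed Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-wing aircraft can cover a region by circling the sites of a centroidal Voronoi tessellation. Zhou, Kong, Sosnowski, Liu and Hirche steer them there with a feedback law that is updated only at events. We keep this law and ask how few events any triggering rule can use. Our model is noise-free, events read current positions, and the circle centers stay inside a convex polygon. The robots start on loiter circles in a non-centroidal configuration.

For two or more robots and every gain $\gamma$, a centrally planned schedule reaches any prescribed centroidal configuration, including a globally optimal one, exactly and with finitely many events. If the target is a nondegenerate minimum, the least number of events for accuracy $\varepsilon\ge0$ is $\Theta(\gamma^{-1}\log\frac1{\varepsilon+\gamma})$ for small $\gamma$ and $\varepsilon$. In the same regime, every rule that respects the error threshold of Zhou et al., with fixed threshold parameters, needs $\Omega(\gamma^{-2}\log^2\frac1\varepsilon)$ events. A single robot with small gain cannot arrive with finitely many events. With speed $v$ and loiter rate $\omega_0$, its best asymptotic contraction per event is exactly $1-\gamma v^2/\omega_0$.

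## I. INTRODUCTION

Coverage control asks how mobile robots should be placed so that a region is sensed as well as possible. In the formulation of Cortés et al. [1], each robot is responsible for its Voronoi cell and seeks the centroid of that cell. Fixed-wing aircraft are attractive for long missions of this kind, but they cannot hover at a centroid.

Such vehicles are modeled as unicycles with constant forward speed. The point to be placed is then the center of the loiter circle, called the virtual center. Hybrid controllers for unicycle coverage were given in [2], and a continuous feedback law in [3]. In [4], a barrier function was used to keep the virtual centers inside the region.

Communication and actuation are costly, so these laws should be updated rarely. Triggered coverage for single integrators was studied in [6], [7]. In [5], Zhou et al. implemented the unicycle law of [3] by sample and hold, with an event whenever the actuation error reaches a threshold. More recently, the average update rate of a predictive coverage controller was regulated in [8]. However, these works design particular rules and do not determine how many events are necessary.

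For linear plants with a fixed gain, near-optimal sampling strategies were computed in [9], but only among those that meet the deadlines of a reference trigger. Finite-time convergence can be obtained by redesigning the feedback, for example with time-varying weights in consensus [10] or deadbeat steering of a Dubins vehicle [11]. To our knowledge, the limits of event timing alone have not been determined for coverage control.

In this work, we fix the feedback law of [5] and optimize over all event times. With a loitering, non-centroidal start and virtual centers confined to the region, we prove the following.

1. Timing alone can take the team to every non-centroidal configuration (Theorem 1).
2. A single robot with small gain needs $\log(1/\varepsilon)/\log\frac1{1-\kappa}+O(1)$ events for accuracy $\varepsilon$, where $\kappa=\gamma v^2/\omega_0$. If $\kappa\ge1$, it can arrive exactly (Theorem 2).
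3. Two or more robots can arrive exactly at any centroidal configuration, for every gain. For a nondegenerate minimum and small $\gamma,\varepsilon$, the optimal count is $\Theta(\gamma^{-1}\log\frac1{\varepsilon+\gamma})$ (Theorem 3).
4. In the same regime, the threshold of [5] with fixed parameters costs at least the square of this optimum, up to a constant (Theorem 4).

The difference between one robot and two has a simple cause. The samples of a lone robot shrink with its own error, so each event removes only a fraction of that error. In a team, a sample also contains the errors of the neighbors. One robot uses a neighbor's error to put its virtual center on a small circle through its target. This circling supplies the signal that the neighbor needs in order to land exactly. The first robot then stops on its next pass.

Our schedules are planned centrally from an exact model. They establish what timing can achieve, and are not proposed as robust distributed algorithms.

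Section II describes the model and the problem. Section III presents the results, with the longer proofs deferred to the Appendix. Section IV evaluates them for the experimental data of [5], and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation

We identify the plane with $\mathbb C$ and write $\langle y,z\rangle=\mathrm{Re}(\bar yz)$. The determinant of the pair $y,z$ is $\mathrm{Im}(\bar yz)$. For $Z=(z_1,\dots,z_n)$, let $\|Z\|=\sum_k|z_k|$, and let $D_j$ denote the real derivative with respect to $z_j$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

Constants may depend on the region, the density, $n$, the speeds, the loiter rate, the initial and target configurations, and the parameters fixed in a statement. They do not depend on $\varepsilon$ or on the headings. Except in Theorem 2, they do not depend on $\gamma$.

### B. Locational Optimization

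Let $Q$ be a compact convex polygon with interior $Q^\circ\neq\emptyset$, and let $\Phi$ be continuous and positive on $Q$. Let $\mathcal Z$ be the connected open set of configurations of $n$ distinct points in $Q^\circ$. The coverage cost is

$$H(Z)=\int_Q\min_k|q-z_k|^2\,\Phi(q)\,dq .$$

Denote by $V_k$ the Voronoi cell of $z_k$, by $M_k$ its mass, and by $C_k$ its centroid. With the centroid error $X_k=z_k-C_k$, we have [1]

$$\nabla_{z_k}H=2M_kX_k. \tag{1}$$

A configuration is *centroidal* if all $X_k$ vanish. Global minimizers of $H$ are centroidal. Two robots are *neighbors* if their cells share an edge of positive length. The neighbor graph is connected.

**Lemma 1.** The maps $M_k$ and $X_k$ are $C^1$ on $\mathcal Z$. If $j$ and $k$ are neighbors, then $\det D_jX_k<0$.

*Proof.* The cell $V_k$ is the intersection of $Q$ with half-planes whose boundary lines are distinct and cross $Q^\circ$. Leibniz's rule therefore gives continuous derivatives for the integral of any continuous function over $V_k$. In particular, it gives the known formula [12]

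$$dC_k=\sum_{j\ne k}\int_{V_k\cap V_j}(q-C_k)\,\frac{\langle q-z_k,dz_k\rangle-\langle q-z_j,dz_j\rangle}{M_k|z_j-z_k|}\,\Phi\,ds. \tag{2}$$

Place the common edge of $V_j$ and $V_k$ on the real axis, with $C_k=\xi+ih$, $z_j=\xi'-ih'$ and $h,h'>0$. Up to a positive factor, $D_jX_k$ is the mean of $(s-\xi,-h)^{\mathsf T}(s-\xi',h')$, where $s$ is distributed on the edge with density proportional to $\Phi$. The determinant of this mean is $-hh'\,\mathrm{Var}(s)<0$. ∎

By (1), $H$ is $C^2$. We call a centroidal $Z^*$ a *nondegenerate minimum* if the Hessian of $H$ is positive definite there. In that case the Jacobian of $(X_1,\dots,X_n)$ is invertible at $Z^*$, and each $D_kX_k(Z^*)$ is symmetric positive definite.

### C. Unicycle Model with Constant Speed

Robot $k$ obeys $\dot r_k=v_ke^{i\theta_k}$ and $\dot\theta_k=u_k$, with a fixed speed $v_k>0$. Given a loiter rate $\omega_0>0$, its virtual center is $z_k=r_k+i\ell_ke^{i\theta_k}$, where $\ell_k=v_k/\omega_0$. The law of [5] is

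$$u_k=\omega_0(1+\gamma v_ka_k), \tag{3}$$

where $\gamma>0$ and the sample $a_k$ is the value of

$$p_k=\langle X_k(Z),e^{i\theta_k}\rangle$$

at the latest event of robot $k$. From now on, time is measured in units of $1/\omega_0$. Then

$$\dot z_k=-\kappa_ka_ke^{i\theta_k},\qquad \dot\theta_k=1+\beta_ka_k,\qquad \kappa_k=\frac{\gamma v_k^2}{\omega_0},\quad \beta_k=\gamma v_k. \tag{4}$$

During a hold with $1+\beta_ka_k\neq0$, the virtual center moves on a circle with a fixed center $w_k$ and signed radius $c_k$:

$$z_k=w_k+ic_ke^{i\theta_k},\qquad c_k=\frac{\kappa_ka_k}{1+\beta_ka_k},\qquad \dot\theta_k=\frac1{1-c_k/\ell_k}. \tag{5}$$

A robot is *parked* if $a_k=0$. It then loiters about a stationary virtual center.

Where $X_k\ne0$, define the phase $\psi_k=\theta_k-\arg X_k-\pi/2$. It satisfies

$$p_k=-|X_k|\sin\psi_k,\qquad \dot\psi_k=\dot\theta_k-\mathrm{Im}(\dot X_k/X_k). \tag{6}$$

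Thus an event at $\psi_k\in\pi\mathbb Z$ parks the robot.

### D. Problem Statement

The robots start parked at $Z^0\in\mathcal Z$ with arbitrary headings. A *schedule* assigns to each robot a locally finite set of event times in $[0,\infty)$. It is *admissible* if $Z(t)\in\mathcal Z$ throughout. Every non-Zeno run of a triggering rule is a schedule, whether the rule is distributed, centralized or randomized.

For a centroidal target $Z^*$ and $\varepsilon\ge0$, let $N(\varepsilon)$ be the least total number of events in an admissible schedule with $\|Z(t)-Z^*\|\le\varepsilon$ for all large $t$. Our goal is to determine $N(\varepsilon)$. All our lower bounds count only the events before this accuracy is first reached.

We assume throughout that $Z^0$ is not centroidal. Otherwise every sample is zero and no virtual center ever moves.

In our notation, the event trigger of [5] maintains

$$|a_k-p_k|\le\sigma|p_k|+v_k^{-1}e^{-\alpha_kt/\omega_0},\qquad 0<\sigma<1,\quad\alpha_k>0. \tag{7}$$

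General schedules need not satisfy (7).

**Remark 1.** The control law displayed in [5] uses the last broadcast states of the neighbors. Its analysis, however, resets the actuation error to zero at each event, and its self-triggered algorithm measures the neighbors at each event. We follow the latter convention.

## III. PROBLEM ANALYSIS AND EVENT BOUNDS

### A. Steering by Timing Alone

Suppose that a parked robot samples at a small phase $\psi_k=-\delta$. If it parks half a turn later, its virtual center moves by about $2\kappa_k\delta X_k$, and $\delta$ may have either sign. If instead $\delta>0$ and it parks at $\psi_k=0$, the displacement is about $-i\kappa_k\delta^2X_k$. These moves generate a half-plane of directions. The next lemma makes the displacement exact and allows the other robots to move slightly.

**Lemma 2.** Fix $\bar\gamma>0$, $\lambda\in(0,1)$ and a compact set $\mathcal K\subset\mathcal Z$. There is $\eta>0$ with the following property. Let $\gamma\le\bar\gamma$, $Z\in\mathcal K$ and $Y=X_k(Z)\ne0$. Suppose that robot $k$ is parked at $z_k$, and that every other robot has no events and satisfies

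$$|z_j(t)-z_j|+|\dot z_j(t)|\le\eta|Y|$$

at all times. If $0<|\zeta_0|\le\eta$ and $\mathrm{Im}\,\zeta_0\le-\lambda|\zeta_0|$, then robot $k$ can be admissibly parked at $z_k+\zeta_0Y$ with $4\lceil1/\kappa_k\rceil$ events.

*Proof.* See Appendix A. ∎

A robot reaches the missing half-plane by traveling around a closed curve. A robot with $X_k=0$ can move once a neighbor has displaced its centroid. These two observations give global reachability.

**Theorem 1.** Let $n\ge1$ and $\bar\gamma>0$, and let $\mathcal K\subset\mathcal Z$ be a compact set of non-centroidal configurations. There is $K$ such that, for every $\gamma\le\bar\gamma$ and all headings, a team parked at any point of $\mathcal K$ can be admissibly parked at any other point of $\mathcal K$ with at most $K/\gamma$ events.

*Proof.* See Appendix B. ∎

### B. A Single Robot

For $n=1$ we drop the index. The target is the centroid $C$ of $Q$. Let $\Delta=\max_{q\in Q}|q-C|$.

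**Theorem 2.** Let $n=1$, with the robot initially parked in $Q^\circ\setminus\{C\}$.

(i) If $\kappa+\beta\Delta<1$, then $N(0)=\infty$ and, as $\varepsilon\to0$,

$$N(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\frac1{1-\kappa}}+O(1).$$

(ii) If $\kappa\ge1$, then $N(0)<\infty$.

*Proof.* Put $C=0$ and $\rho=1-\kappa$, and write $z=(p+is)e^{i\theta}$. By (5), during a hold the point $(p,s)$ runs around the circle

$$p^2+(s-c)^2=|w|^2. \tag{8}$$

*1) Lower bound in (i):* Evaluating (8) at the event that starts a hold gives $|a|\le|w|$. This also holds initially, when $a=0$. Hence $|c|\le\bar\kappa|w|$ with $\bar\kappa=\kappa/(1-\beta\Delta)<1$, and so $(1-\bar\kappa)|w|\le|z|\le2|w|$. Define

$$W=|w|^2-\kappa a^2 .$$

This quantity is constant between events, and $W\asymp|z|^2$ at all times.

An event replaces $a$ by $p$. Direct expansion verifies the identity

$$\begin{aligned}p^2+(s-\kappa p)^2-\kappa p^2={}&\rho^2\left[p^2+(s-\kappa a)^2-\kappa a^2\right]\\&+\kappa(p-s)^2+\kappa\rho(s+\rho a)^2 .\end{aligned} \tag{9}$$

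Let $W_l$ be the value of $W$ after $l$ events. At the next event, $p$, $s$ and $a$ are $O(W_l^{1/2})$, and $c=\kappa a+O(a^2)$. The left side of (9) is therefore $W_{l+1}+O(W_l^{3/2})$, and the bracket is $W_l+O(W_l^{3/2})$. Also $W_{l+1}\asymp W_l$, because $z$ is continuous. Thus, for some $K\ge1$ independent of the schedule,

$$W_{l+1}\ge f(W_l):=\rho^2W_l-KW_l^{3/2},\qquad W_{l+1}\ge W_l/K .$$

Choose $\delta\in(0,W_0]$ such that $f$ is positive and increasing on $(0,\delta]$. Set $y_0=\delta/K$ and $y_{l+1}=f(y_l)$. Then $W_l\ge y_l$ by induction: use the first inequality when $W_l\le\delta$, and the second otherwise.

Since $y_l\le\rho^{2l}y_0$, the product $\prod_l(1-K\rho^{-2}\sqrt{y_l})$ is positive, so $y_l\asymp\rho^{2l}$. After $l$ events, $|z|$ is therefore at least a constant times $\rho^l$.

*2) Upper bound in (i):* Use Theorem 1 to park at a fixed point close to $C$. From then on, trigger whenever $p=s$.

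If an event has $p=s=a$, the circle (8) meets the diagonal again at $p=s=c-a$. The samples therefore obey

$$a_{l+1}=-a_l\Big(1-\frac{\kappa}{1+\beta a_l}\Big).$$

This gives $|a_{l+1}|\le(1-\kappa/2)|a_l|$ and $|a_{l+1}|=\rho|a_l|(1+O(|a_l|))$. Hence $|a_l|=O(\rho^l)$. While $a_l$ is held, $|z|\le|w|+|c|\le3|a_l|$. The schedule is thus admissible, and we stop triggering once $3|a_l|\le\varepsilon$.

*3) Proof of (ii):* Park at a small distance $r>0$ from $C$. By the intermediate value theorem, there is $\phi\in(\pi/4,\pi/2)$ with

$$\kappa\sin2\phi+\beta r\cos\phi=1 .$$

Trigger when $p+is=-re^{i\phi}$. Then $c=-r/(2\sin\phi)$, and (8) gives $|w|=|c|<r$. The virtual center now moves on a small circle through $C$. An event at $C$ parks it there. ∎

### C. Two or More Robots

Let $Z^*$ be centroidal, and label the robots so that 1 and 2 are neighbors at $Z^*$. We say that robot 1 is on a *$b$-orbit* if it holds a sample with $c_1=b>0$ and its circle (5) passes through $z_1^*$.

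During this motion, $X_2$ approximately traces a small ellipse. Robot 2 can therefore choose the direction of its moves by waiting.

**Lemma 3.** Fix $\bar\gamma,R>0$. There are $b_0,K>0$ such that the following holds for $\gamma\le\bar\gamma$ and $0<b\le b_0$. Suppose that robot 1 is on a $b$-orbit, robot 2 is parked within $Rb$ of $z_2^*$, and all other robots are parked at their targets. Then robot 2 can be admissibly parked at $z_2^*$ with at most $K/\gamma$ events, all of them its own.

*Proof.* See Appendix C. ∎

This lemma leads to our main result.

**Theorem 3.** Let $n\ge2$. Let the team start parked at a non-centroidal $Z^0\in\mathcal Z$, and let $Z^*\in\mathcal Z$ be any centroidal configuration.

(i) For every $\gamma>0$, we have $N(0)<\infty$.

(ii) If $Z^*$ is a nondegenerate minimum, there is $\delta_0>0$ such that

$$N(\varepsilon)\asymp\frac1\gamma\log\frac1{\varepsilon+\gamma}\qquad\text{for }0<\gamma\le\delta_0,\quad 0\le\varepsilon\le\delta_0 .$$

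The lower bound holds without nondegeneracy.

*Proof.* *1) Exact arrival:* Fix $\bar\gamma\ge\gamma$. Let $Z^r$ be $Z^*$ with $z_2^*$ replaced by $z_2^*+r$. By Lemma 1, $|X_1(Z^r)|\asymp r$ for small $r>0$. In particular, $Z^r$ is not centroidal. The schedule has four stages.

- (a) Park the team at $Z^r$, using Theorem 1.
- (b) Trigger robot 1 when its heading points along $X_1$.
- (c) Park robot 2 at $z_2^*$.
- (d) Trigger robot 1 when its virtual center next passes through $z_1^*$.

By (5), stage (b) puts robot 1 on a $b$-orbit with

$$\gamma r/L\le b\le L\gamma r, \tag{10}$$

where $L$ is independent of small $r$ and of $\gamma\le\bar\gamma$. Take $R=L/\gamma$ in Lemma 3, and then take $r$ so small that $L\gamma r\le b_0$. Since $r\le Rb$, the lemma carries out stage (c).

At stage (d) the configuration is $Z^*$, so $p_1=0$. This event parks robot 1, and the team remains at $Z^*$.

*2) Upper bound in (ii):* Take $\bar\gamma=1$. We speed up stage (c), so that $R$ and $r$ can be independent of $\gamma$.

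Apply Lemma 2 with $\lambda=1/2$ and a closed ball $\mathcal K$ about $Z^*$, and let $\eta$ be the resulting constant. Put $B=D_2X_2(Z^*)$ and $|x|_B^2=\langle x,Bx\rangle$. Let $\zeta_0=-h(1+i)$, where $h=\frac12\min(\eta,1/\|B\|)$. Then

$$|x+\zeta_0Bx|_B^2\le|x|_B^2-2h|Bx|^2+2h^2\|B\|\,|Bx|^2\le|x|_B^2-h|Bx|^2 .$$

Let $Y(x)$ be the value of $X_2$ when $z_2=z_2^*+x$ and all other centers are at their targets. Since $Y(x)=Bx+o(|x|)$, there is a $|\cdot|_B$-ball $\mathcal B$ about $0$ on which $|Y(x)|\asymp|x|$ and the map

$$x\mapsto x+\zeta_0Y(x) \tag{11}$$

reduces $|x|_B$ by a fixed factor.

On a $b$-orbit with $b\le\ell_1/2$, we have $|z_1-z_1^*|+|\dot z_1|\le4b$. Fix $R$ such that $4b\le\eta|Y(x)|$ whenever $x\in\mathcal B$ and $|x|\ge Rb$. For such $x$, Lemma 2 carries out (11) with $O(1/\gamma)$ events. Take $b_0\le\ell_1/2$ from Lemma 3 for this $R$, and fix a small $r\in\mathcal B$ with $0<Lr\le b_0$.

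By (10), $O(\log(1/\gamma))$ applications of (11) give $|x|\le Rb$. Lemma 3 then completes stage (c) with $O(1/\gamma)$ events. Stage (a) also costs $O(1/\gamma)$. Hence

$$N(\varepsilon)\le N(0)=O(\gamma^{-1}\log(1/\gamma)).$$

For $\varepsilon>0$ we may instead leave robot 1 parked after stage (a) and apply (11) until $|x|\le\varepsilon$. This gives $N(\varepsilon)=O(\gamma^{-1}\log(1/\varepsilon))$. The smaller of the two bounds has the claimed order.

*3) Lower bound:* Let $d(t)=\|Z(t)-Z^*\|$. Each $X_k$ is bounded, is Lipschitz near $Z^*$, and vanishes at $Z^*$. Therefore

$$|X_k(Z)|=O(\|Z-Z^*\|)\quad\text{on all of }\mathcal Z. \tag{12}$$

For small $\gamma$ we have $|\beta_ka_k|\le1/2$. By (5) and (12), a hold that starts at time $t$ confines $z_k$ to a circle of diameter at most $K\gamma d(t)$, for a constant $K$. Note that $d\le n\,\mathrm{diam}\,Q$.

Consider a scale $r=2^{-l}d(0)$ with $l\ge1$, $r>\varepsilon$ and $r\ge2n^2K\gamma\,\mathrm{diam}\,Q$. Let $t''$ be the first time at which $d=r$, and let $t'$ be the last earlier time at which $d=2r$. Then $r<d<2r$ on $(t',t'')$, and $\|Z(t'')-Z(t')\|\ge r$.

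The $n$ holds in force just after $t'$ contribute at most $r/2$ to this displacement. Each event in $(t',t'')$ contributes at most $2K\gamma r$. The interval therefore contains at least $1/(4K\gamma)$ events.

Different scales give disjoint intervals, and there are $\log_2\frac1{\varepsilon+\gamma}-O(1)$ such scales. ∎

**Remark 2.** In [5], every robot has an event at $t=0$. Our lower bounds include this case. For small $\gamma$, so do the upper bounds of Theorem 3. Indeed, by (6), each robot with $X_k(Z^0)\ne0$ can park at the next zero of $p_k$. This costs at most $n$ further events and leaves the team within $O(\gamma)$ of $Z^0$, where Theorem 1 applies uniformly.

### D. The Cost of the Actuation-Error Threshold

The signal $p_k$ passes through zero on every revolution. Under (7), the held sample must follow it down to the absolute threshold and back up. When that threshold decays faster than the error, the number of events per revolution grows at least linearly in time.

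**Theorem 4.** Let $n\ge1$, let $Z^*\ne Z^0$ be a nondegenerate minimum, and fix $\sigma$ and the $\alpha_k$. For all sufficiently small $\gamma,\varepsilon>0$, every admissible schedule that satisfies (7) and comes within $\varepsilon$ of $Z^*$ uses

$$\Omega\big(\gamma^{-2}\log^2(1/\varepsilon)\big)$$

events to do so. For these gains, no admissible schedule satisfying (7) reaches $Z^*$.

*Proof.* See Appendix D. ∎

The theorem does not cover rates $\alpha_k$ that are tuned to vanish with $\gamma$. The lower bounds of Theorems 2 and 3 still apply to such a tuning.

## IV. EXAMPLES

We evaluate the hypotheses analytically for the data of the experiment in [5]. The region is a $4.0\,\mathrm m\times2.8\,\mathrm m$ rectangle, with $\Phi=1$, $v_k=0.16\,\mathrm{m/s}$ and $\omega_0=0.536\,\mathrm{rad/s}$.

### A. One Robot

Here $\kappa\approx0.0478\gamma$ and $\beta\Delta\approx0.391\gamma$, so Theorem 2(i) applies for all $\gamma\le2.2$. At $\gamma=1$, each further factor of ten in accuracy asymptotically costs about 47 events under optimal timing. The trigger $p=s$ attains this rate.

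### B. Four Robots

Let $Z^*$ be the $2\times2$ grid, whose cells have aspect ratio $\nu=10/7$. Split perturbations according to their parity under the two reflections of the rectangle. Formula (2) then shows that the Jacobian of $(X_1,\dots,X_4)$ has the eigenvalues

$$1-\frac{e_1}2-\frac{e_2\nu^2}6,\qquad 1-\frac{e_1}{6\nu^2}-\frac{e_2}2,\qquad e_1,e_2\in\{0,1\}.$$

The smallest is $47/294>0$. Since the masses are equal, the grid is a nondegenerate minimum.

From any parked non-centroidal start, the four robots can therefore reach the grid exactly, at every gain. As $\gamma\to0$, the least number of events is $\Theta(\gamma^{-1}\log\gamma^{-1})$. In the same room and with the same small gain, one robot cannot reach its target with any finite number of events.

## V. CONCLUSION

We have studied the limits of event timing for a fixed unicycle coverage law in a noise-free model. From a parked non-centroidal start, a centrally scheduled team can reach any centroidal configuration exactly with finitely many events. At small gain, we found the optimal order of the event count for nondegenerate minima, and the exact contraction per event for a single robot. The leading constant for teams, its dependence on $n$, and the single-robot range $1-\beta\Delta\le\kappa<1$ remain open. So does the question of how much of the improvement survives noise and purely local decisions.

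## APPENDIX

### A. Proof of Lemma 2

We drop the index $k$, except in the starting point $z_k$.

*1) A family of schedules:* Let $m=\lceil1/\kappa\rceil$, and let $\mathcal D$ be the disc $|\zeta-\zeta_0|\le\lambda|\zeta_0|/2$. On $\mathcal D$ we have $\mathrm{Im}\,\zeta<0$ and $|\zeta|\le2|\zeta_0|$. For $\zeta\in\mathcal D$, put

$$\delta_1=\frac{\mathrm{Re}\,\zeta}{2\kappa m},\qquad\delta_2=\sqrt{\frac{-\mathrm{Im}\,\zeta}{\kappa m}} .$$

Both are $O(\sqrt\eta)$. Follow $\psi$ continuously from an initial value in $(-2\pi,0]$. Trigger when it reaches

$$4\pi l-\delta_1,\quad 4\pi l+\pi,\quad 4\pi l+2\pi-\delta_2,\quad 4\pi l+2\pi,\qquad l=1,\dots,m .$$

The second and fourth events of each group park the robot.

*2) Displacement:* Consider the motion for as long as $|z(t)-z_k|\le\sqrt\eta|Y|$. Since $|Y|\le\mathrm{diam}\,Q$, for small $\eta$ the configuration stays in a fixed compact neighborhood of $\mathcal K$ in $\mathcal Z$. By Lemma 1, $X=Y(1+O(\sqrt\eta))$.

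Every sample is then $O(\sqrt\eta|Y|)$, and so are $\dot z$ and $\dot X$. By (6), $\dot\psi=1+O(\sqrt\eta)$. Since $e^{i\theta}=ie^{i\psi}X/|X|$, a hold from phase $-\delta$ to phase $\psi'$ moves $z$ by

$$-\kappa Y\sin\delta\int_{-\delta}^{\psi'}ie^{i\psi}\big(1+O(\sqrt\eta)\big)\,d\psi .$$

For the two kinds of hold, this equals

$$2\kappa\delta_1Y\big(1+O(\sqrt\eta)\big)\qquad\text{and}\qquad-i\kappa\delta_2^2Y\big(1+O(\sqrt\eta)\big).$$

The corresponding path lengths are $O(\kappa|\delta_1||Y|)$ and $O(\kappa\delta_2^2|Y|)$. The total length is thus $O(\eta|Y|)$. For small $\eta$ the bound $\sqrt\eta|Y|$ is never reached, so the estimates hold for the whole schedule.

*3) Exactness:* The robot ends parked at $z_k+Y(\zeta+E(\zeta))$, where $|E(\zeta)|=O(\sqrt\eta|\zeta_0|)$. All events are transversal crossings, so $E$ is continuous. For small $\eta$, the map $\zeta\mapsto\zeta_0-E(\zeta)$ sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, which gives the required schedule. ∎

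### B. Proof of Theorem 1

Call robot $k$ *free at $Z$* if there are a neighborhood of $Z$ and a constant $K$ with the following property. Whenever two configurations in the neighborhood differ only in entry $k$, a team parked at the first can be admissibly parked at the second with at most $K/\gamma$ events. This must hold for all $\gamma\le\bar\gamma$ and all headings.

Parts 1 and 2 show that robot $k$ is free wherever $X_k\ne0$. The use of recurrence to obtain controllability is classical [13]. A barrier for virtual centers appears in [4], there as part of the feedback.

*1) A recurrent flow:* Fix the other centers, and regard $H$ and $X=X_k$ as functions of $z\in\Omega=Q^\circ\setminus\{z_j:j\ne k\}$.

The area of $V_k$ is bounded below on $\Omega$. Indeed, if $z$ is near some $z_j$, the cell contains a half-disc of fixed radius. Otherwise it contains the intersection of $Q$ with a disc of fixed radius about $z$. Strips in $Q$ of small width have small mass. Hence there is $\delta>0$ such that $C_k$ has distance at least $\delta$ from every line that has $V_k$ on one side.

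Let $g$ range over the distances from $z$ to the edge lines of $Q$ and to the points $z_j$. Applying the last observation to the edge line, or to the bisector of $z$ and $z_j$, gives

$$\langle X,\nabla g\rangle<0\quad\text{wherever }g<\delta. \tag{13}$$

Choose a smooth nonincreasing function $\chi$ on $(0,\infty)$ that vanishes on $[\delta,\infty)$ and tends to infinity at $0$. Set $G=H+\sum_g\chi(g)$. Then $G$ is $C^2$ and has compact sublevel sets in $\Omega$. By (1) and (13),

$$\langle\nabla G,X\rangle\ge2M_k|X|^2,$$

and $\nabla G=0$ exactly where $X=0$.

The flow $\varphi_t$ of $\dot z=-i\nabla G$ preserves $G$ and area. By Poincaré's recurrence theorem, its recurrent points are dense. Along every nonconstant orbit, $X\neq0$ and

$$\mathrm{Im}(\dot z/X)=-\langle\nabla G,X\rangle/|X|^2<0. \tag{14}$$

*2) Closed chains:* Call a pair $(y,y')$ a *step* if Lemma 2, for one choice of $\mathcal K$ and $\lambda$, moves robot $k$ from $y$ to $y'$ with the others parked, and still applies after small changes of $y$, $y'$ and the other centers. This is an open condition. By (14) and compactness, every compact arc of a nonconstant orbit can be subdivided into finitely many steps.

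Let $X(z)\ne0$. For small $\tau>0$, both $(\varphi_{-\tau}z,z)$ and $(z,\varphi_\tau z)$ are steps. By recurrence, we can choose $y$ and $t>2\tau$ such that $y$ and $\varphi_ty$ are both arbitrarily close to $\varphi_{-\tau}z$. Then

$$z\to\varphi_{2\tau}y\to\cdots\to\varphi_ty\to z$$

is a closed chain of steps, whose middle part follows the orbit of $y$.

It remains a chain of steps when its two endpoints and the other centers are perturbed independently. The chain does not depend on $\gamma$, and each step costs $O(1/\gamma)$ events. Hence robot $k$ is free.

*3) Propagation to neighbors:* Suppose that $j$ is free at $Z$ with open neighborhood $U$, and that $k$ is a neighbor of $j$ with $X_k(Z)=0$. By Lemma 1, there is $Z'\in U$, differing from $Z$ only in entry $j$, with $X_k(Z')\ne0$. So $k$ is free at $Z'$.

To move $k$ near $Z$, first move $j$ to $z_j'$, then move $k$, and then move $j$ back. Thus $k$ is free at $Z$.

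The neighbor graph is connected, so all robots are free at every non-centroidal $Z$. Changing one entry at a time, we can join any two configurations in a product neighborhood of $Z$ with $O(1/\gamma)$ events.

*4) Connectedness:* The centroidal set is closed in $\mathcal Z$. For $n=1$ it is a single point. For $n\ge2$, Lemma 1 shows that $X_1$ has a derivative of rank two, so the set lies in the $C^1$ submanifold $\{X_1=0\}$ of codimension two. In both cases its complement in $\mathcal Z$ is connected.

Cover $\mathcal K$ by finitely many of the neighborhoods from part 3, and join them by finite chains of such neighborhoods. This gives a uniform constant $K$. ∎

### C. Proof of Lemma 3

Let robot 2 be parked at $y$, with $|y-z_2^*|\le Rb$. Put $m=\lceil1/\kappa_2\rceil$. We show that, for small $\eta$ and $b$, it can be parked at $y+b\zeta_0$ with $4m$ events, for any $|\zeta_0|\le\eta$. Repeating this at most $\lceil R/\eta\rceil$ times along the segment to $z_2^*$ proves the lemma.

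Below, $o(1)$ denotes a quantity that tends to zero as $\eta,b\to0$, uniformly in all other data. All centers will remain within $O(b)$ of their targets, so the schedules are admissible.

*1) Two directions:* Let $A=D_1X_2(Z^*)$ and $B=D_2X_2(Z^*)$, and define

$$P(\phi)=P_0+A(ie^{i\phi}),\qquad P_0=\frac{A(w_1-z_1^*)+B(y-z_2^*)}b .$$

Here $|P_0|\le\|A\|+R\|B\|$. The mean of $\mathrm{Im}(\bar PP')$ over a period is $\det A$, which is negative by Lemma 1. Hence there is an interval on which $\mathrm{Im}(\bar PP')<0$. On it, $P\ne0$ and $\arg P$ strictly decreases.

We can therefore choose $\phi_1,\phi_2$ and $\tau\in(0,1)$ such that, with $P_j=P(\phi_j)$,

$$|\mathrm{Im}(\bar P_1P_2)|\ge\tau,\qquad \mathrm{Im}(\bar PP')\le-\tau\quad\text{for }|\phi-\phi_j|\le2\tau. \tag{15}$$

By compactness, $\tau$ can be taken independent of $P_0$. On these intervals, $|P|\ge\tau/\|A\|$.

*2) Time windows:* Take the present time as $0$, and let $\bar\theta(t)$ be the heading that robot 2 would have if it stayed parked. By (5), during one revolution of $\theta_1$ the angle $\bar\theta$ changes by $-2\pi b/\ell_1$ modulo $2\pi$.

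We can thus choose $0=T_0<T_1<\dots<T_{4m}$, with gaps between $2$ and $O(1/b)$, such that for $l\ge1$, modulo $2\pi$,

$$\theta_1(T_l)=\phi_j,\qquad\bar\theta(T_l)=\arg P_j-(-1)^l\pi/2+O(b).$$

Here $j=1$ for $l\le2m$, and $j=2$ otherwise.

For $|\zeta|\le2\eta$, write

$$\zeta=2\kappa_2m(\delta_1P_1+\delta_2P_2)$$

with real $\delta_1,\delta_2$. By (15), $\delta_j=O(\eta/(\kappa_2m))$. We place event $l$ in the window $|t-T_l|\le\tau$. It occurs when $\psi_2=-\delta_j$ if $l$ is odd, and when $\psi_2=\pi$ if $l$ is even. On each window we use the branch of $\psi_2$ closest to the required value at $T_l$.

*3) Existence of the events:* Suppose that the first $l-1$ events exist, with $|z_2-y|\le b$ at each of them. Then $X_2=O(b)$ at these events, and their samples are $O(b\eta/(\kappa_2m))$. Since $\beta_2=\kappa_2/\ell_2$, the quantities $c_2$, $\dot z_2$ and $\dot\theta_2-1$ are all $O(b\eta/m)$.

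Continue the current hold to the end of window $l$. Up to that time there are at most $4m$ holds, of total duration $O(m/b)$. Each moves $z_2$ by at most $2|c_2|$. Consequently,

$$z_2-y=O(\eta b),\qquad\theta_2-\bar\theta=O(\eta).$$

In particular, $|z_2-y|\le b$ remains true for small $\eta$. Since $X_2$ is $C^1$ and vanishes at $Z^*$,

$$X_2=b\big(P(\theta_1)+o(1)\big),\qquad\dot X_2=b\big(P'(\theta_1)+o(1)\big).$$

On the window, $|\theta_1-\phi_j|\le2\tau$ modulo $2\pi$. By (6) and (15), $\dot\psi_2\ge1/2$ there. Moreover, $\psi_2(T_l)$ is within $o(1)$ of the required value.

Event $l$ therefore exists, is unique, depends continuously on $\zeta$, and occurs at time $T_l+o(1)$. This completes the induction.

*4) Exactness:* The hold that begins at an odd event has

$$c_2=\kappa_2b\,\delta_j|P_j|\,(1+o(1)).$$

During this hold, $e^{i\theta_2}$ goes from $iP_j/|P_j|+o(1)$ to $-iP_j/|P_j|+o(1)$. By (5), the displacement is $2\kappa_2b\,\delta_jP_j(1+o(1))$. The even events park the robot.

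The final position is thus $y+b(\zeta+E(\zeta))$, where $E$ is continuous and $|E|\le o(1)\eta$. For small $\eta$ and $b$, the map $\zeta\mapsto\zeta_0-E(\zeta)$ sends the disc $|\zeta|\le2\eta$ into itself. A fixed point gives the required schedule. ∎

### D. Proof of Theorem 4

Put $d(t)=\|Z(t)-Z^*\|$, $\alpha=\min_k\alpha_k/\omega_0$ and $\mu(t)=e^{-\alpha t}/\min_kv_k$. Then (7) gives $|a_k-p_k|\le\sigma|p_k|+\mu$.

*1) Duration:* By (4) and (12), $\|\dot Z\|\le K\gamma(d+\mu)$ for a constant $K$. If $K\gamma\le\alpha/2$, integration yields

$$d(t)e^{K\gamma t}\ge d(0)-2K\gamma\mu(0)/\alpha .$$

For small $\gamma$, the right side is at least $d(0)/2$. Thus $Z^*$ is never reached, and

$$d(t)/\mu(t)=\Omega(e^{\alpha t/2}),\qquad\|\dot Z\|=O(\gamma d). \tag{16}$$

By nondegeneracy, we can fix $r\in(0,d(0)]$ such that the closed $r$-ball about $Z^*$ lies in $\mathcal Z$ and $\max_k|X_k|\asymp d$ on it. Let $T$ be the first time at which $d=\varepsilon$, and let $T'$ be the last earlier time at which $d=r$. By (16),

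$$T-T'=\Omega(\gamma^{-1}\log(1/\varepsilon)).$$

*2) Events per revolution:* Consider a window $[t,t+4\pi]\subset[T',T]$, and choose $k$ with $|X_k|\asymp d(t)$ at time $t$. For small $\gamma$, (6) and (16) give $|X_k|\asymp d(t)$ and $\dot\psi_k\ge1/2$ throughout the window. The window therefore contains a zero of $p_k$, followed by a time at which $|p_k|=|X_k|$.

Let $y=|a_k|+\mu(t)/\sigma$, with $\mu$ frozen at the start of the window. At the first of these two times, $y\le2\mu(t)/\sigma$. At the second, $y\ge(1-\sigma)|X_k|$.

At an event, the left limit of (7) gives $|a_k^+|\le(|a_k^-|+\mu(t))/(1-\sigma)$. Equivalently, $y^+\le y^-/(1-\sigma)$. By (16), the number of events in $(t,t+4\pi]$ is therefore at least

$$\frac{\alpha t}{2\log\frac1{1-\sigma}}-O(1).$$

Summing over $\lfloor(T-T')/4\pi\rfloor$ consecutive windows gives $\Omega((T-T')^2)$ events. ∎
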